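# A Short Proof of Kubokawa's Minimaxity Conditions for Spherical Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

For estimating a multivariate normal mean with identity covariance under quadratic loss, Kubokawa (2006) gave sufficient conditions for a spherically symmetric prior to yield a minimax generalized Bayes estimator. They apply to smooth, radially nonincreasing prior densities that obey growth restrictions at the origin and at infinity. We give a short proof of his theorem, in both its integrated and its pointwise form, under the original assumptions. Beyond Stein's risk formula, the proof uses two integrations by parts and one likelihood-ratio comparison. We also reprove his preliminary integral criterion, after supplying a sign condition without which it is false.

*Key words and phrases:* Generalized Bayes estimator, minimaxity, monotone likelihood ratio, noncentral chi-square distribution, spherically symmetric prior, Stein problem.

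## 1 Introduction

Since Stein (1956) showed that the usual estimator of a normal mean is inadmissible in three or more dimensions, much work has gone into finding priors whose Bayes estimators are minimax. Strawderman (1971) obtained proper ones by verifying the condition of Baranchik (1970). Stein (1981) showed that superharmonicity of the prior, or of the square root of the marginal density, is sufficient. Fourdrinier, Strawderman and Wells (1998) treated scale mixtures of normals by splitting a logarithmic derivative of the mixing density into a monotone part and a bounded part. Kubokawa (2006, 2007) found conditions of this type for spherical priors that need not be scale mixtures. Our purpose is to simplify the proof of his result.

Let $\boldsymbol X\sim\mathcal N_p(\boldsymbol\theta,\boldsymbol I_p)$, with loss $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2$, so that an estimator is minimax exactly when its risk never exceeds $p$. The prior is $h(\|\boldsymbol\theta\|^2)\mathrm d\boldsymbol\theta$, nonzero and finite on bounded sets, and $\widehat{\boldsymbol\theta}^\pi$ is the posterior mean. Put $\lambda=\|\boldsymbol\theta\|^2$ and
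$$
Lh=(p-\lambda)h'+2\lambda h'' .
$$
Suppose that $h$ is positive and nonincreasing, and that $Lh/h=k_1+k_2$ with $k_1$ nondecreasing. Let $k_0$ be an upper bound for the limit of the posterior mean of $k_1(\lambda)$ as $\|\boldsymbol x\|\to\infty$. Kubokawa's main theorem states that, under the smoothness and growth assumptions listed below, $\widehat{\boldsymbol\theta}^\pi$ is minimax if
$$
k_0+2\sup_{\lambda>0}\frac{(p+2-\lambda)h''+2\lambda h'''-(k_1h)'}{h'}-\inf_{\lambda>0}k_2\le p,
$$
or if a weaker, integrated form of this inequality holds.

Section 2 expresses the shrinkage function as the posterior mean of $Lh/h$ and gives a rule for differentiating it in $\|\boldsymbol x\|^2$. Section 3 proves the theorem. The point is that the numerator above equals $\{(1+k_2)h\}'$. The hypothesis therefore gives a lower bound on the derivative of the shrinkage function, which is what Stein's formula requires. This removes the longer of the two coefficient calculations in the original proof and the whole of its Lemma 3.3. Our Theorems 3.1 and 3.2 are numbered like their originals. The second is the main theorem, and here it does not depend on the first.

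The individual tools are known, and our contribution is the shorter route through them. The posterior-mean identity and the monotonicity in Lemmas 2.3 and 2.4 appear in Kubokawa (2006) as (3.12) and Lemma 3.2; both are proved in full below. The chi-square recurrences are classical (see Ruben (1974) and Cohen (1988)), as is the likelihood-ratio argument (see Lehmann (1986)). For scale mixtures, integration by parts followed by such a comparison is the method of Fourdrinier *et al.* (1998), used again by Fourdrinier, Strawderman and Wells (2025) and Bhagwat, Strawderman and George (2026). We know of no earlier proof of the general theorem other than Kubokawa's. Our comparisons refer to his June 2006 text, as we have not had access to the full texts of its 2007 journal version or of the related paper Kubokawa (2009).

## 2 The Bayes estimator and its shrinkage function

The following condition is assumed throughout.

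**(A.1)** $h$ has three derivatives on $(0,\infty)$, and $h,h',h''$ are locally absolutely continuous. The functions $\lambda^{p/2}h$, $\lambda^{p/2}h'$ and $\lambda^{p/2+1}h''$ tend to $0$ as $\lambda\to0$. For some $0<\delta<1/2$, the functions $h,h',h''$ are $o(e^{\delta\lambda})$ as $\lambda\to\infty$.

Integrals in $\lambda$ are understood as limits of integrals over compact subintervals of $(0,\infty)$. Call a locally absolutely continuous function $f$ *regular* if $\lambda^{p/2}f\to0$ at the origin, $f=o(e^{\delta\lambda})$ at infinity for some $0<\delta<1/2$, and $\int_0^1\lambda^{p/2-1}f\,\mathrm d\lambda$ converges. The regular functions form a vector space containing $h$.

Let $g_n(\lambda)$ be the $\chi_n^2$ density, and let $q_j=e^{-w/2}(w/2)^j/j!$. The chi-square density with noncentrality $w$ is
$$
g_n(\lambda;w)=\sum_{j\ge0}q_j\,g_{n+2j}(\lambda)=e^{-w/2}g_n(\lambda)F_n(\lambda w),\tag{2.1}
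$$
where
$$
F_n(z)=\sum_{j\ge0}\frac{z^j}{2^jj!\,n(n+2)\cdots(n+2j-2)}\le\sum_{j\ge0}\frac{z^j}{(2j)!}\le e^{\sqrt z}.
$$
Define
$$
a_j(f)=\int_0^\infty f(\lambda)g_{p+2j}(\lambda)\,\mathrm d\lambda,\qquad Tf(w)=\int_0^\infty f(\lambda)g_p(\lambda;w)\,\mathrm d\lambda .
$$

**Lemma 2.1** *If $f$ is regular, then $Tf=\sum_{j\ge0}q_ja_j(f)$ is smooth on $[0,\infty)$, and*
$$
(Tf)'(w)=\sum_{j\ge0}q_j\,a_{j+1}(f')=\int_0^\infty f'(\lambda)g_{p+2}(\lambda;w)\,\mathrm d\lambda.\tag{2.2}
$$

**Proof.** Since $|f|\le C(\lambda^{-p/2}+e^{\delta\lambda})$, we have $a_j(|f|)\le C'(1-2\delta)^{-j}$ for $j\ge1$. This justifies termwise integration in $\lambda$ and termwise differentiation in $w$. From $2q_j'=q_{j-1}-q_j$, with $q_{-1}=0$, we get
$$
2(Tf)'=\sum_{j\ge0}q_j\int f\,(g_{p+2j+2}-g_{p+2j})\,\mathrm d\lambda=\int f\,\{g_{p+2}(\lambda;w)-g_p(\lambda;w)\}\,\mathrm d\lambda .
$$
The identity $g_{n+2}-g_n=-2\,\partial g_{n+2}/\partial\lambda$ holds for central densities by direct differentiation, and for noncentral ones by (2.1). Integration by parts in either expression now gives (2.2). The boundary terms vanish because $f$ is regular and $F_n(z)\le e^{\sqrt z}$. ■

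Put $w=\|\boldsymbol x\|^2$. The marginal density of $\boldsymbol X$ at $\boldsymbol x$ is $E[h(\|\boldsymbol x+\boldsymbol Z\|^2)]$ with $\boldsymbol Z\sim\mathcal N_p(\boldsymbol 0,\boldsymbol I_p)$, that is, $m(w)=Th(w)>0$. Differentiating the normal kernel gives the representation of Brown (1971),
$$
\widehat{\boldsymbol\theta}^\pi=\boldsymbol x+\nabla\log m(\|\boldsymbol x\|^2)=\Big(1-\frac{2\phi(w)}{w}\Big)\boldsymbol x,\qquad \phi(w)=-\frac{w\,m'(w)}{m(w)}.\tag{2.3}
$$
We call $\phi$ the shrinkage function; Kubokawa's $\psi_\pi$ is $2\phi$.

We use the risk formula of Stein (1981) in the following form. If $\boldsymbol\gamma:\mathbb R^p\to\mathbb R^p$ is continuously differentiable and all $\gamma_i$ and $\partial_i\gamma_i$ are bounded, then
$$
E\|\boldsymbol X+\boldsymbol\gamma(\boldsymbol X)-\boldsymbol\theta\|^2=p+E\big[\|\boldsymbol\gamma(\boldsymbol X)\|^2+2\operatorname{div}\boldsymbol\gamma(\boldsymbol X)\big].\tag{2.4}
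$$

**Lemma 2.2** *The estimator $\widehat{\boldsymbol\theta}^\pi$ is minimax if, for all $w>0$,*
$$
D:=\phi\,(\phi-p+2)-2w\phi'\le0 .
$$

**Proof.** For $\boldsymbol\gamma=-2\phi(w)\boldsymbol x/w$ we have $\|\boldsymbol\gamma\|^2+2\operatorname{div}\boldsymbol\gamma=4D/w\le0$. Equivalently,
$$
\|\boldsymbol\gamma\|^2+2\sum_i(1+\partial_i\gamma_i)\le2p.
$$
Every term on the left is nonnegative, since $1+\partial_i\gamma_i$ is the posterior variance of $\theta_i$. Hence every term is bounded, and (2.4) shows that the risk is at most $p$. ■

**Lemma 2.3** *The function $Lh$ is regular, and $\phi=T(Lh)/m$.*

**Proof.** For $j\ge0$,
$$
(2\lambda g_{p+2j}\,h')'=(Lh+2jh')\,g_{p+2j},
$$
and $\lambda g_{p+2j}h'$ vanishes at $0$ and $\infty$ by (A.1). For $j=0$, integration gives $a_0(Lh)=0$, which together with (A.1) shows that $Lh$ is regular. For $j\ge1$ it gives $a_j(Lh)=-2ja_j(h')$. Since $2jq_j=wq_{j-1}$, Lemma 2.1 yields $T(Lh)=-wm'$. ■

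**Lemma 2.4** *If $u$ is nondecreasing and $uh$ is regular, then $T(uh)/m$ is nondecreasing.*

**Proof.** Let $0<w_1<w_2$, and let $\pi_i(\lambda)=h(\lambda)g_p(\lambda;w_i)/m(w_i)$. By (2.1), $\pi_2=\rho\pi_1$, where $\rho(\lambda)$ is a positive multiple of $F_p(\lambda w_2)/F_p(\lambda w_1)$. As a positive combination of exponentials, $F_p(e^s)$ is log-convex in $s$, so $\rho$ is nondecreasing. Since $\rho$ is continuous and both $\pi_i$ are probability densities, $\rho(\lambda_0)=1$ for some $\lambda_0$. Therefore
$$
\int u\,(\pi_2-\pi_1)\,\mathrm d\lambda=\int\{u-u(\lambda_0)\}(\rho-1)\,\pi_1\,\mathrm d\lambda\ge0.\qquad ■
$$

## 3 Conditions on priors for minimaxity

The third derivative of $h$ enters only through the identity
$$
(p+2-\lambda)h''+2\lambda h'''=(h+Lh)'.\tag{3.1}
$$
The second assumption on the prior is

**(A.2)** $h$ is nonincreasing.

By (2.2), it implies $m'\le0$, and so $\phi\ge0$. We first treat the integral criterion.

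**Theorem 3.1** *Assume* (A.1)*. Suppose that, for every $w>0$, the denominators below are nonzero and*
$$
2\,\frac{\int\{(p+2-\lambda)h''+2\lambda h'''\}\,g_{p+2}(\lambda;w)\,\mathrm d\lambda}{\int h'\,g_{p+2}(\lambda;w)\,\mathrm d\lambda}-\frac{\int (Lh)\,g_p(\lambda;w)\,\mathrm d\lambda}{\int h\,g_p(\lambda;w)\,\mathrm d\lambda}\le p.\tag{3.2}
$$
*Then the first denominator has constant sign, and $\widehat{\boldsymbol\theta}^\pi$ is minimax if and only if this sign is negative. In particular, it is minimax under* (A.2)*.*

**Proof.** By (2.2), the first denominator is the continuous function $m'$, so its sign is constant. By (2.2), (3.1) and Lemma 2.3, the left side of (3.2) is
$$
Q=2\,\frac{\{(1+\phi)m\}'}{m'}-\phi=2+\phi-\frac{2w\phi'}{\phi}.
$$
Thus $D=\phi\,(Q-p)$. If $m'<0$, then $\phi>0$ and Lemma 2.2 applies. If $m'>0$, then $\|\widehat{\boldsymbol\theta}^\pi\|>\|\boldsymbol X\|$ almost surely by (2.3), so the risk at $\boldsymbol\theta=\boldsymbol 0$ exceeds $p$. ■

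Kubokawa writes (3.2) with the kernels $C_n(\lambda,w)=2^{n/2}e^{w/2}g_n(\lambda;w)$, which give the same ratios. In terms of the marginal, (3.2) reads $m'/m-2m''/m'\le p/w$, the form given for scale mixtures in Corollary 4.1 of Fourdrinier *et al.* (2025).

**Example 3.1 (The sign condition is needed)** Theorem 3.1 of Kubokawa (2006) asserts minimaxity under (A.1) and (3.2) alone. Take $h(\lambda)=1+\lambda$, so that $m(w)=1+p+w$. Then (A.1) holds, and the left side of (3.2) is $w/(1+p+w)<p$. Since $m'>0$, the estimator is not minimax. The omission does not affect his main theorem, which assumes (A.2). ■

We turn to the main theorem. A constant $h$ gives the minimax estimator $\boldsymbol X$, so we take $h$ to be nonconstant. Then (A.2) gives $a_j(h')<0$ for $j\ge1$. The remaining hypotheses of the original are collected as follows.

**(A.3)** $h>0$ and $Lh/h=k_1+k_2$, where $k_1$ is nondecreasing and differentiable, $\lambda^{p/2}k_1h\to0$ at the origin, and $k_1h=o(e^{\delta\lambda})$ at infinity for some $0<\delta<1/2$. The posterior mean $T(k_1h)/m$ exists, and its limit as $w\to\infty$ is at most the constant $k_0$.

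A monotone, everywhere differentiable function is locally absolutely continuous, so $k_1h$ is regular. By Lemma 2.3, so is $k_2h=Lh-k_1h$. Put
$$
r=(p+2-\lambda)h''+2\lambda h'''-(k_1h)' .
$$

**Theorem 3.2 (Kubokawa (2006))** *Under* (A.1)*,* (A.2) *and* (A.3)*, the estimator $\widehat{\boldsymbol\theta}^\pi$ is minimax if*
$$
k_0+2\sup_{j\ge1}\frac{a_j(r)}{a_j(h')}-\inf_{j\ge0}\frac{a_j(k_2h)}{a_j(h)}\le p.\tag{3.3}
$$
*In particular, it is minimax if*
$$
k_0+2\sup_{\lambda>0}\frac{r(\lambda)}{h'(\lambda)}-\inf_{\lambda>0}k_2(\lambda)\le p.\tag{3.4}
$$

These are his conditions (3.21) and (3.22), except that he also includes $j=0$ in the supremum in (3.3), which can only make the hypothesis stronger. If $h'$ has zeros, the supremum in (3.4) means the least $A$ such that $r\ge Ah'$ almost everywhere.

**Proof.** Let $A$ and $B$ be the supremum and the infimum in whichever condition is assumed. Then $k_0+2A-B\le p$, and
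$$
a_{j+1}(r)\ge A\,a_{j+1}(h'),\qquad a_j(k_2h)\ge B\,a_j(h)\qquad(j\ge0).\tag{3.5}
$$
Under (3.3), this holds because $a_{j+1}(h')<0<a_j(h)$. Under (3.4), it follows by integrating $r\ge Ah'$ and $k_2h\ge Bh$.

Put $\phi_i=T(k_ih)/m$. Lemma 2.3 gives $\phi=\phi_1+\phi_2$, and Lemma 2.4 gives $\phi_1'\ge0$ and $\phi_1\le k_0$. By (3.1), $r=\{(1+k_2)h\}'$. Summing (3.5) with the weights $q_j$ and using Lemma 2.1, we obtain
$$
\{(1+\phi_2)m\}'\ge Am',\qquad \phi_2\ge B .
$$
Multiplied by $w/m$, the first inequality becomes $w\phi_2'\ge(1+\phi_2-A)\phi$. Since $\phi\ge0$,
$$
\begin{aligned}
D&\le\phi\,(\phi-p+2)-2(1+\phi_2-A)\phi\\
&=\phi\,(\phi_1+2A-\phi_2-p)\\
&\le\phi\,(k_0+2A-B-p)\le0 .
\end{aligned}
$$
Lemma 2.2 completes the proof. ■

The choice $k_1=0$ gives Corollary 3.1 of Kubokawa (2006). The choice $k_2=0$ gives his Proposition 3.1: here $r=h'$, the function $\phi$ is nondecreasing, and (3.4) reduces to $k_0\le p-2$.

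**Remark 3.1** Formula (2.2) explains why two parts of the original argument can be omitted. First, its calculation (3.6)–(3.11) and (3.13) amounts to differentiating the identity $T(Lh)=\phi m$. Second, its Lemma 3.3 compares two ratios of integrals, with $p+2$ and $p$ degrees of freedom, by means of further integrations by parts and a log-concavity property of the kernel. For a regular function $d$, that comparison reads $(Td)'/m'\le Td/m$ by (2.2). Since $m'<0$, this is just $(Td/m)'\ge0$, the conclusion of Lemma 2.4 for $u=d/h$. ■

## References

Baranchik, A.J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.*, **41**, 642–645.

Bhagwat, P., Strawderman, W.E. and George, E.I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, **42**, 855–903.

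Cohen, J.D. (1988). Noncentral chi-square: some observations on recurrence. *Amer. Statist.*, **42**, 120–122.

Fourdrinier, D., Strawderman, W.E. and Wells, M.T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.*, **26**, 660–671.

Fourdrinier, D., Strawderman, W.E. and Wells, M.T. (2025). Constructing Bayes minimax estimators through integral transformations. arXiv:2505.07649.

Kubokawa, T. (2006). Characterization of priors in the Stein problem. Discussion Paper CIRJE-F-409, University of Tokyo, revised June 2006.

Kubokawa, T. (2007). Characterization of priors in the Stein problem. *J. Japan Statist. Soc.*, **37**, 207–237.

Kubokawa, T. (2009). Integral inequality for minimaxity in the Stein problem. *J. Japan Statist. Soc.*, **39**, 155–175.

Lehmann, E.L. (1986). *Testing Statistical Hypotheses*, 2nd ed. Wiley, New York.

Ruben, H. (1974). Non-central chi-square and gamma revisited. *Comm. Statist.*, **3**, 607–633.

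Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. Third Berkeley Symp. Math. Statist. Probab.*, **1**, 197–206. University of California Press, Berkeley.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

Strawderman, W.E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.*, **42**, 385–388.
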